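\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathsf{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Tails of non-commutative self-normalized sums]{Tails of Self-normalized Sums of Sign-symmetric Non-commutative Random Variables}
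\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how heavy the tails of a self-normalized sum of $n$ self-adjoint non-commutative random variables can be when their joint distribution is invariant under changes of sign. No moments are assumed. Efron's Gaussian bound fails: the largest possible mass outside $(-t,t)$ is asymptotic to $2t^{-4}$ for $1\ll t\le n^{1/4}$, and its logarithm is asymptotic to $-\frac{t^4}{2n}\log\frac{n}{t^2}$ for $n^{1/4}\ll t\ll n^{1/2}$. For $n\ge N-1$ independent symmetrically distributed Hermitian $N\times N$ matrices, the largest possible expected norm is asymptotic to $N^{1/4}$. In contrast, self-normalized sums of free symmetric random variables always have norm at most $2$.
\end{abstract}

\maketitle

\section{Introduction}
Consider self-adjoint, possibly unbounded, random variables $X_1,\dots,X_n$ over a tracial $W^*$-probability space $(\A,\varphi)$ and put
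\begin{align}\label{def}
S_n:=\sum_{i=1}^nX_i,\qquad V_n^2:=\sum_{i=1}^nX_i^2,\qquad U_n:=V_n^{-1/2}S_nV_n^{-1/2},
\end{align}
where $V_n^{-1/2}$ is taken to be zero on the kernel of $V_n$. Neufeld \cite{Neu} introduced the \emph{self-normalized sum} $U_n$ and proved semicircular limit theorems for it, both for free summands and for independent GUE matrices. We ask how large $U_n$ can be if nothing is known about the summands except that they are symmetric.

\subsection{Symmetric summands in classical probability theory}
For commuting variables the answer goes back to Efron \cite{Efr}. Suppose that the law of $(X_1,\dots,X_n)$ does not change when any of the coordinates change sign. Given the absolute values, $S_n/V_n$ is a Rademacher sum whose coefficient vector has length at most one. Consequently,
\begin{align}\label{efron}
\E U_n^2\le1,\qquad \E U_n^4\le 3-\frac2n,\qquad \PP(|U_n|\ge t)\le2e^{-t^2/2},
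\end{align}
however heavy the tails of the summands are. This is the simplest instance of self-normalization replacing moment assumptions. Gin\'e, G\"otze, and Mason \cite{GGM} extended the subgaussian behavior to all stochastically bounded self-normalized sums of i.i.d.\ variables. Many further developments are described in \cite{PLS}.

\subsection{Symmetric summands in non-commutative probability theory -- Main results}
Two bounds on the norm of $U_n$ appear in \cite{Neu}. The first is $\|U_n\|\le\sqrt n$ \cite[Lemma 5.7]{Neu}. The second places the spectrum near $[-2,2]$ for free, centered, bounded summands with a small Lyapunov-type fraction \cite[Corollary 1.2]{Neu}.

For independent symmetrically distributed Hermitian $N\times N$ matrices, the Laplace transform method \cite{Tro} shows that, for each fixed $\theta>0$,
\begin{align}\label{laplace}
S_n\le \frac\theta2V_n^2+\frac{\log(N/\delta)}{\theta}
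\end{align}
with probability at least $1-\delta$. Estimates of this kind underlie the self-normalized and empirical matrix inequalities of \cite{HRMS,WR,MR}, which compare the sum with a scalar measure of variance. If one could optimize $\theta$ in \eqref{laplace} separately on each eigenspace of $V_n$, the norm of $U_n$ would be of order at most $\sqrt{\log N}$. We will see that it can be as large as $N^{1/4}$.

Call $(X_1,\dots,X_n)$ \emph{sign-symmetric} if it has the same joint distribution as $(\eps_1X_1,\dots,\eps_nX_n)$ for every $\eps\in\{-1,1\}^n$. Free variables with symmetric distributions are sign-symmetric. So are independent symmetrically distributed Hermitian random matrices, with $\varphi=\E\tr_N$ the expected normalized trace. Throughout, $\mu_n$ is the analytic distribution of $U_n$.

Our first result says that the moment bounds in \eqref{efron} survive with their classical constants, and that no higher moment is bounded.

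\begin{theorem}\label{thm moments}
Every sign-symmetric tuple satisfies
\[
\varphi(U_n^2)\le1\qquad\text{and}\qquad\varphi(U_n^4)\le3-\frac2n.
\]
For each $n$ there are independent symmetrically distributed Hermitian matrices with $\varphi(|U_n|^p)=2n^{p/4}/(n+1)$ for all $p>0$. In particular, no bound independent of $n$ holds for $p>4$.
\end{theorem}

The main result describes the optimal replacement for the tail bound in \eqref{efron}, namely
\[
P_n(t):=\sup\mu_n(\{x:|x|\ge t\}).
\]
The supremum runs over all sign-symmetric $n$-tuples in all tracial $W^*$-probability spaces. It vanishes for $t>\sqrt n$.

\begin{theorem}\label{thm tails}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[(i)]
\item For $1\le t\le n^{1/4}$, we have
\[
\frac{2}{t^4+2}\le P_n(t)\le\frac{2+Ct^{-1/4}}{t^4}.
\]
The upper bound is valid for all $t\ge1$.
\item For $n\ge4$ and $n^{1/4}\le t\le n^{1/2}$, we have
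\[
\exp\Big(-C\frac{t^4}{n}\log\frac{en}{t^2}\Big)\le P_n(t)\le\exp\Big(-c\frac{t^4}{n}\log\frac{en}{t^2}\Big).
\]
\item If $t=t_n$ satisfies $t/n^{1/4}\to\infty$ and $t/n^{1/2}\to0$, then
\[
\log P_n(t)=-(1+o(1))\frac{t^4}{2n}\log\frac{n}{t^2}.
\]
\end{enumerate}
All lower bounds are realized by matrices $X_i=\eps_iA_i$, where the $\eps_i$ are independent uniform signs and the $A_i$ are deterministic and Hermitian.
\end{theorem}

Thus the worst tail is polynomial up to $n^{1/4}$. Its exponent becomes comparable to the Gaussian exponent $t^2$ only at the end of the range, when $t$ is of order $\sqrt n$.

We can also determine the worst operator norm in a given dimension. Let $M_n(N)$ be the supremum of $\E\|U_n\|_\op$ over all independent symmetrically distributed Hermitian $N\times N$ matrices $X_1,\dots,X_n$.

\begin{cor}\label{cor norm}
There are absolute constants $c,C>0$ such that the following hold.
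\begin{enumerate}[(i)]
\item We always have $M_n(N)\le N^{1/4}+CN^{1/8}\sqrt{\log(2N)}$. If $n\ge N-1$, then $M_n(N)\ge(N-1)^{1/4}$.
\item For $4\le n\le N\le e^n$, we have
\[
c\le M_n(N)\Big(\frac{n\log N}{\log(en/\log N)}\Big)^{-1/4}\le C.
\]
\item The quantity bounded in (ii) tends to $\sqrt2$ if $n\to\infty$, $\log N/\log n\to\infty$, and $(\log N)/n\to0$.
\end{enumerate}
\end{cor}

Freeness has the opposite effect to independence: the tails disappear altogether.

\begin{theorem}\label{thm free}
Let $X_1,\dots,X_n$ be free self-adjoint random variables with symmetric distributions, which need not be identical or have any moments. Then $S_n^2\le4V_n^2$. In particular, $\supp\mu_n\subset[-2,2]$.
\end{theorem}

For symmetric summands, this removes the boundedness assumption, the Lyapunov-type condition, and the error terms from \cite[Corollary 1.2]{Neu}. The free central limit theorem for Bernoulli variables shows that no smaller interval works for all $n$.

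\subsection*{Organization}
Section \ref{sec prelim} fixes notation and reduces $U_n$ to a Rademacher series. Section \ref{sec khintchine} contains two tail bounds for such series. In Section \ref{sec main} we prove Theorems \ref{thm moments} and \ref{thm tails} and Corollary \ref{cor norm}, treating the upper bounds first and the extremal examples afterwards. Theorem \ref{thm free} is proved in Section \ref{sec free}.

\section{Preliminaries}\label{sec prelim}
\subsection{Unbounded random variables}
Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and let $\Aff(\A)$ be the $*$-algebra of affiliated operators. We write $E_T$ for the spectral measure of a self-adjoint $T$ and $\|\cdot\|_p$ for the norm of $\LL^p(\A)$. The following facts are standard; see \cite{FK,Nel} and \cite[Sections 2.2 and 5]{Neu}.

Injective self-adjoint elements are invertible in $\Aff(\A)$, and the square root is monotone on positive elements. The algebraic operations are continuous, and the positive cone is closed, for convergence in measure. The tail function $d_s(Z):=\varphi(E_{|Z|}((s,\infty)))$ satisfies
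\begin{align}\label{subadd}
d_s(Z^*)=d_s(Z),\qquad d_{s+s'}(Z+Z')\le d_s(Z)+d_{s'}(Z').
\end{align}
For self-adjoint $Z$, the number $\varphi(E_Z((s,\infty)))$ is monotone in $Z$. Hence
\begin{align}\label{order}
\pm Z\le Z'\quad\text{implies}\quad d_s(Z)\le2d_s(Z').
\end{align}

The \emph{joint distribution} of self-adjoint $X_1,\dots,X_n\in\Aff(\A)$ is the collection of mixed moments of the bounded variables $\arctan X_i$. Sign symmetry thus means that each assignment $X_i\mapsto\eps_iX_i$ extends to a trace-preserving automorphism of the generated von Neumann algebra, and then to its affiliated operators.

\subsection{Rademacher series}
For a tuple $D=(D_1,\dots,D_n)$ of bounded operators on a Hilbert space, put $D^*:=(D_1^*,\dots,D_n^*)$ and define the column and row norms by
\[
\col(D):=\sum_iD_i^*D_i,\qquad\|D\|_c:=\|\col(D)\|^{1/2},\qquad\|D\|_r:=\|D^*\|_c.
\]
For vectors $\xi_1,\dots,\xi_n$ we have
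\begin{align}\label{row}
\Big\|\sum_iD_i\xi_i\Big\|^2\le\|D\|_r^2\sum_i\|\xi_i\|^2.
\end{align}

Let $\eps_1,\dots,\eps_n$ be the coordinates on $\{-1,1\}^n$ with the uniform measure. Equip $\M:=L^\infty(\{-1,1\}^n)\otimes\A$ with the trace $\tau:=\E\otimes\varphi$. For elements of $\M$, the quantities $d_s$ and $\|\cdot\|_p$ refer to $\tau$. For $D\in\A^n$, write $D(\eps):=\sum_i\eps_iD_i\in\M$. The Cauchy--Schwarz inequality gives
\begin{align}\label{cs}
D(\eps)^*D(\eps)\le n\,\col(D).
\end{align}

Now let $(X_1,\dots,X_n)$ be sign-symmetric. The operator $V:=V_n+E_{V_n}(\{0\})$ is invertible in $\Aff(\A)$. All $X_i$ vanish on the kernel of $V_n$, so $U_n=V^{-1/2}S_nV^{-1/2}$. Define
\begin{align}\label{BT}
B_i:=V^{-1/2}X_iV^{-1/2},\qquad T_i:=X_iV^{-1},\qquad U:=B(\eps).
\end{align}
From $\sum_iX_i^2\le V^2$ we get $\col(T)\le1$ and $\pm X_i\le|X_i|\le V$. Hence $B_i$ and $T_i$ belong to $\A$. For each choice of signs, the automorphism $X_i\mapsto\eps_iX_i$ fixes $V$ and sends $U_n$ to $\sum_i\eps_iB_i$. Therefore \emph{$\mu_n$ is the distribution of $U$ in $(\M,\tau)$}.

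In the commutative case $\sum_iB_i^2\le1$, and \eqref{efron} follows. This is the step that breaks down in general.

\section{Variations of Khintchine's inequality}\label{sec khintchine}
We need two tail bounds for Rademacher series. Both are obtained by writing the signs as sums of creation and annihilation operators. A systematic use of this idea in matrix concentration can be found in \cite{BKNPW}.

Decompose $\LL^2(\M)=\bigoplus_{m=0}^n\HH_m$, where $\HH_m$ is spanned by the elements $\eps_Iy$ with $\eps_I=\prod_{i\in I}\eps_i$, $|I|=m$, and $y\in\LL^2(\A)$. Let $a_i$ send $\eps_Iy$ to $\eps_{I\setminus\{i\}}y$ if $i\in I$, and to $0$ otherwise. Multiplication by $\eps_i$ equals $a_i+a_i^*$. For $i\ne j$, the operator $a_i$ commutes with $a_j$ and $a_j^*$. Moreover,
\begin{align}\label{number}
\sum_i\|a_i\psi\|^2=m\|\psi\|^2,\qquad\psi\in\HH_m.
\end{align}

We use the following comparison twice. Suppose that the norms of the blocks of a block operator $\mathsf Q$ are bounded by the entries of a scalar matrix $J$, and that $\psi$ is a unit vector in the block with index $0$. Then the $j$-th component of $\mathsf Q^r\psi$ has norm at most $(J^r)_{j0}$, by induction on $r$.

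The first bound is the familiar consequence of the non-commutative Khintchine inequality \cite{LP,Buc}.

\begin{lem}\label{lem subgauss}
Let $D\in\A^n$ have self-adjoint entries and $\|D\|_c\le\sigma$. Then $d_s(D(\eps))\le2e^{-s^2/(2\sigma^2)}$ for $s>0$.
\end{lem}
\begin{proof}
Left multiplication by $D(\eps)$ is the sum of $\sum_iD_ia_i$ and its adjoint. By \eqref{row} and \eqref{number}, the first of these maps $\HH_m$ to $\HH_{m-1}$ with norm at most $\sigma\sqrt m$. These numbers are the Jacobi parameters of the normal law $N(0,\sigma^2)$. So the moments of $\pm D(\eps)$ are bounded by those of this law, and $\tau(e^{\pm\theta D(\eps)})\le e^{\theta^2\sigma^2/2}$ for $\theta>0$. Now apply Markov's inequality.
\end{proof}

The second bound gains a logarithm in the exponent when the row norm is much smaller than the column norm.

\begin{lem}\label{lem unbalanced}
Let $D\in\A^n$ satisfy $\|D\|_c\le\sigma$ and $\|D\|_r\le\sqrt q\,\sigma$ with $0<q\le1/16$. Put $\kappa:=1+5\sqrt q$. Then
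\[
d_s(D(\eps))\le\frac43(16q)^{s^2/(\kappa\sigma^2)-1},\qquad s>0.
\]
\end{lem}
\begin{proof}
Assume $\sigma=1$ and put $Q:=D(\eps)^*D(\eps)$. We work with the positive operator $\mathsf Qy:=(Qy+yQ)/2$ on $\LL^2(\M)$, which satisfies $e^{\theta\mathsf Q}1=e^{\theta Q}$.

Let $L_iy:=D_iy$ and $R_iy:=yD_i^*$. The tuples $L$ and $R$ have column norm at most $1$ and row norm at most $\sqrt q$. Each $L_i$ commutes with every $R_j$ and $R_j^*$. We have
\[
\mathsf Q=\frac12\sum_{i,j}\eps_i\eps_jF_{ij},\qquad F_{ij}:=L_i^*L_j+R_i^*R_j.
\]

We first bound two operator matrices. Clearly $\|[F_{ij}]_{i,j}\|\le2q$. The transposed matrix $[F_{ji}]_{i,j}$ is the sum of the self-adjoint matrices $\Gamma_L:=[L_j^*L_i]_{i,j}$ and $\Gamma_R:=[R_j^*R_i]_{i,j}$. Since
\[
|\langle\Gamma_Ly,x\rangle|=\Big|\sum_{i,j}\langle L_iy_j,L_jx_i\rangle\Big|\le\|x\|\|y\|,
\]
we have $\|\Gamma_L\|\le1$, and likewise $\|\Gamma_R\|\le1$. The operator $G:=\sum_jR_jL_j^*$ has norm at most $\|R\|_r\|L\|_r\le q$. Therefore
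\[
|\langle\Gamma_L\Gamma_Ry,x\rangle|=\Big|\sum_{i,l}\langle GL_iy_l,R_lx_i\rangle\Big|\le q\|x\|\|y\|.
\]
A word in $\Gamma_L,\Gamma_R$ with $u$ changes of letter contains at least $u/2$ disjoint factors $\Gamma_L\Gamma_R$ or $\Gamma_R\Gamma_L$, so its norm is at most $q^{u/2}$. Summing over words gives $\|(\Gamma_L+\Gamma_R)^r\|\le2(1+\sqrt q)^{r-1}$ for all $r$. Hence
\[
\|[F_{ji}]_{i,j}\|\le1+\sqrt q.
\]

Next, $\mathsf Q$ is block tridiagonal on $\bigoplus_j\HH_{2j}$. Its degree-preserving part is
\[
\frac12\sum_iF_{ii}+\frac12\sum_{i\ne l}(F_{il}+F_{li})a_i^*a_l.
\]
This part is positive, and it increases if the terms with $i=l$ are included in the second sum. By \eqref{number}, its norm on $\HH_{2j}$ is at most $1+(1+\sqrt q+2q)j\le1+(1+3\sqrt q)j$.

The degree-lowering part is $\frac12\sum_{i\ne l}F_{il}a_ia_l$. Since $\sum_{i,l}L_i^*L_lL_l^*L_i\le q$, and similarly for $R$, the family $(F_{il})$ has row norm at most $b:=2\sqrt q$. By \eqref{row} and \eqref{number}, this part maps $\HH_{2j}$ to $\HH_{2j-2}$ with norm at most $bj$. The degree-raising part is its adjoint.

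Let $J$ be the symmetric tridiagonal matrix indexed by $0\le j\le n/2$ with $J_{jj}=1+(\kappa-b)j$ and $J_{j,j-1}=bj$. The comparison above yields
\[
\tau(e^{2\theta Q})=\|e^{\theta\mathsf Q}1\|^2\le\sum_j\big((e^{\theta J})_{j0}\big)^2,\qquad\theta\ge0.
\]

Finally, put $z(\theta):=b(e^{\kappa\theta}-1)/\kappa$ and $w_j(\theta):=e^{(1+b)\theta}z(\theta)^j$, so that $w(0)=(1,0,\dots,0)$. As long as $z\le1$, we have
\[
w_j'=(1+b+\kappa j)w_j+bjw_{j-1}\ge(Jw)_j.
\]
The entries of $J$ are non-negative, so variation of constants gives $(e^{\theta J})_{j0}\le w_j(\theta)$ in this range. Choose $\theta\ge0$ with $e^{2\kappa\theta}=(16q)^{-1}$. Then $z(\theta)\le1/2$, and
\[
\tau(e^{2\theta Q})\le\frac43e^{2(1+b)\theta}\le\frac43(16q)^{-1}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Sign-symmetric self-normalized sums}\label{sec main}
The upper bounds rest on two substitutes for the inequality $\sum_iB_i^2\le1$. The first is an $\LL^2$-bound, which governs the polynomial range. The second is a family of decompositions of $B$ into a column part and a row part, which governs the range $t\ge n^{1/4}$. In Sections \ref{sec poly} and \ref{sec exp} we fix a sign-symmetric tuple and use the notation \eqref{BT}. Unspecified constants $c,C$ are absolute.

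\subsection{Upper bounds in Theorem \ref{thm moments} and Theorem \ref{thm tails}(i)}\label{sec poly}
Put $\Psi(y):=\sum_iB_iyB_i$ and $\Sigma:=\Psi(1)=\sum_iB_i^2$.

\begin{lem}\label{lem OH}
The map $\Psi$ is a contraction on $\LL^2(\A)$. In particular, $\|\Sigma\|_2\le1$.
\end{lem}
\begin{proof}
Let $e:=E_V([1/m,m])$, and let $\Psi_e(y):=e\Psi(y)e$ for $y\in e\A e$. This map preserves positivity and is self-adjoint for the $\LL^2$ inner product. It satisfies
\[
\Psi_e(Ve)=\sum_ieV^{-1/2}X_ieX_iV^{-1/2}e\le Ve.
\]
A self-adjoint $y\in e\A e$ obeys $\pm y\le m\|y\|Ve$, so $\|\Psi_e^k(y)\|\le m^2\|y\|$ for all $k$. Thus, for every $y\in e\A e$, the sequence $\|\Psi_e^k(y)\|_2$ is bounded. By the spectral theorem, $\Psi_e$ is an $\LL^2$-contraction. Now let $m\to\infty$, so that $e\uparrow1$.
\end{proof}

For matrices, the lemma says that $B$ lies in the unit ball for the matrix norms of Pisier's operator Hilbert space $OH_n$ \cite{Pis}. The factor $n^{1/4}$ is familiar from the comparison of these norms with the row and column norms.

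\begin{proof}[Proof of the bounds in Theorem \ref{thm moments}]
We have $\tau(U^2)=\varphi(\Sigma)\le1$. Averaging over the signs gives
\[
\tau(U^4)=2\|\Sigma\|_2^2+\sum_{i,j}\varphi(B_iB_jB_iB_j)-2\sum_i\|B_i^2\|_2^2.
\]
By the Cauchy--Schwarz inequality, $\varphi(B_iB_jB_iB_j)\le\varphi(B_i^2B_j^2)$ and $\|\Sigma\|_2^2\le n\sum_i\|B_i^2\|_2^2$. Hence
\begin{align}\label{fourth}
\|B(\eps)\|_4^4\le\Big(3-\frac2n\Big)\Big\|\sum_iB_i^2\Big\|_2^2,
\end{align}
and Lemma \ref{lem OH} applies.
\end{proof}

Note that \eqref{fourth} holds for arbitrary self-adjoint coefficients. Theorem \ref{thm moments} gives $P_n(t)\le3t^{-4}$. To reach the constant $2$, we show that the large values of $U$ come from an off-diagonal corner.

\begin{lem}\label{lem corner}
Let $K>0$, $p:=E_\Sigma((K,\infty))$, and $p^\perp:=1-p$. Then
\[
\|p^\perp Up\|_4^4\le1+\frac2{K^2},\qquad\|pUp\|_4^4\le\frac3{K^2},\qquad d_s(p^\perp Up^\perp)\le2e^{-s^2/(2K)}.
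\]
\end{lem}
\begin{proof}
Lemma \ref{lem OH} gives $\|\Psi(p)\|_2^2\le\varphi(p)\le K^{-2}$. By orthogonality of the Walsh functions,
\begin{align*}
\|Up\|_4^4=\|pU^2p\|_2^2&=\|p\Sigma p\|_2^2+\sum_{i<j}\|p(B_iB_j+B_jB_i)p\|_2^2\\
&\le1+2\sum_{i,j}\|pB_iB_jp\|_2^2=1+2\|\Psi(p)\|_2^2.
\end{align*}
This proves the first claim. The second follows from \eqref{fourth}, because $\sum_i(pB_ip)^2=p\Psi(p)p$. The third follows from Lemma \ref{lem subgauss}, because $\sum_i(p^\perp B_ip^\perp)^2\le p^\perp\Sigma p^\perp\le K$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm tails}(i)]
By enlarging $C$ we may assume $t\ge4^4$. Take $K=t$ in Lemma \ref{lem corner}. Since $\|p^\perp Up+pUp^\perp\|_4^4=2\|p^\perp Up\|_4^4$, the triangle inequality gives
\[
\|U-p^\perp Up^\perp\|_4^4\le2+Ct^{-1/2}.
\]
By \eqref{subadd} and Markov's inequality,
\[
\mu_n(\{|x|\ge t\})\le d_{t-t^{3/4}}(U)\le\frac{2+Ct^{-1/2}}{(t-2t^{3/4})^4}+2e^{-\sqrt t/2},
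\]
which implies the claim.
\end{proof}

\subsection{Upper bounds in Theorem \ref{thm tails}(ii) and (iii)}\label{sec exp}
The probability measure $\varrho(ds):=ds/\cosh(\pi s)$ on $\mathbb R$ satisfies
\begin{align}\label{fourier}
\int x^{\ii s}\varrho(ds)=\frac{2\sqrt x}{1+x},\qquad x>0.
\end{align}
For $\lambda>0$, define a tuple $Y^\lambda\in\A^n$ by the strong integrals
\[
Y_i^\lambda:=\frac1{2\sqrt\lambda}\int\lambda^{-\ii s}V^{\ii s}T_iV^{-\ii s}\varrho(ds).
\]
This kernel is standard in the comparison of operator means \cite{Kos}. Parts (i) and (ii) of the next lemma are a concrete form of the fact that $OH_n$ interpolates between the row and column spaces \cite{Pis}. Part (iii) is needed for the sharp constant.

\begin{lem}\label{lem decomposition}
For every $\lambda>0$, we have:
\begin{enumerate}[(i)]
\item $B=Y^\lambda+(Y^{1/\lambda})^*$,
\item $4\lambda\,\col(Y^\lambda)\le1$,
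\item $4\lambda\,\col(Y^\lambda)+4\lambda^{-1}\col(Y^{1/\lambda})\le1+2/\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $e:=E_V([1/m,m])$. The operator $\Delta y:=VyV^{-1}$ on $\LL^2(e\A e)$ is bounded, positive, and invertible, and $eT_ie=\Delta^{1/2}(eB_ie)$. By \eqref{fourier},
\[
eY_i^\lambda e=\frac{\Delta}{\lambda+\Delta}(eB_ie).
\]
For real continuous $f$ we have $(f(\Delta)y)^*=f(\Delta^{-1})y^*$. Hence
\[
e(Y_i^{1/\lambda})^*e=\frac{\lambda}{\lambda+\Delta}(eB_ie).
\]
Adding the two identities and letting $m\to\infty$ proves (i).

For a vector $\xi$, the function $F(s):=(V^{\ii s}T_iV^{-\ii s}\xi)_{i\le n}$ satisfies $\|F(s)\|\le\|\xi\|$, since $\col(T)\le1$. Moreover,
\[
\langle4\lambda\,\col(Y^\lambda)\xi,\xi\rangle=\Big\|\int\lambda^{-\ii s}F(s)\varrho(ds)\Big\|^2.
\]
This gives (ii). By \eqref{fourier}, the unit vectors $\lambda^{\ii s}$ and $\lambda^{-\ii s}$ of $L^2(\varrho)$ have inner product $2\lambda/(1+\lambda^2)$. Their Gram matrix therefore has norm at most $1+2/\lambda$, which gives (iii).
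\end{proof}

For $1\le\nu\le\lambda$, part (i) allows us to define
\begin{align*}
W^\lambda&:=B-Y^\lambda-(Y^\lambda)^*=Y^{1/\lambda}-Y^\lambda,\\
D^{\nu,\lambda}&:=Y^{1/\lambda}-Y^{1/\nu}=(Y^\nu-Y^\lambda)^*.
\end{align*}
The entries of $W^\lambda$ are self-adjoint, and $W^\lambda-W^\nu=D^{\nu,\lambda}+(D^{\nu,\lambda})^*$. By part (ii) and \eqref{cs},
\begin{gather}
\|U-W^\lambda(\eps)\|\le\sqrt{n/\lambda},\qquad\|W^\lambda\|_c\le\sqrt\lambda,\label{Wbounds}\\
\|D^{\nu,\lambda}\|_c\le\frac{\lambda^{1/2}+\nu^{1/2}}2,\qquad\|D^{\nu,\lambda}\|_r\le\frac{\lambda^{-1/2}+\nu^{-1/2}}2.\label{Dbounds}
\end{gather}
Since $W^1=0$, this recovers the bound $\|U\|\le\sqrt n$.

\begin{lem}\label{lem W}
For $\lambda\ge4$ and $x\ge1$, we have $d_{17\sqrt{x\lambda}}(W^\lambda(\eps))\le3\lambda^{-x}$.
\end{lem}
\begin{proof}
Put $\lambda_j:=4^{-j}\lambda$ and choose $j_0\ge0$ with $4\le\lambda_{j_0}<16$. With $Z_j:=D^{\lambda_j,\lambda_{j-1}}(\eps)$, we have
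\[
W^\lambda(\eps)=W^{\lambda_{j_0}}(\eps)+\sum_{j=1}^{j_0}(Z_j+Z_j^*).
\]
By \eqref{Dbounds}, Lemma \ref{lem unbalanced} applies to $Z_j$ with $\sigma^2=9\lambda_j/4$ and $q=(2\lambda_j)^{-2}$. Here $\kappa\le2$ and $16q\le1/\lambda_j$. Take $s_j:=3\sqrt{(j+1)x\lambda_j}$. Using $\lambda=4^j\lambda_j\le\lambda_j^{j+1}$, we obtain
\[
d_{s_j}(Z_j)\le\frac43\lambda_j^{1-2(j+1)x}\le\frac43\lambda_j^{-j-(j+1)x}\le\frac43\,4^{-j}\lambda^{-x}.
\]
For $s_0:=6\sqrt{x\lambda}$, Lemma \ref{lem subgauss} and \eqref{Wbounds} give
\[
d_{s_0}(W^{\lambda_{j_0}}(\eps))\le2e^{-x\lambda}\le2\lambda^{-x}.
\]
Since $\sum_{j\ge1}2^{-j}\sqrt{j+1}\le\sqrt3$, we have $s_0+2\sum_{j\ge1}s_j\le17\sqrt{x\lambda}$. By \eqref{subadd}, the tail in question is at most $(2+8/9)\lambda^{-x}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm tails}(ii)]
Put $\lambda:=9n/t^2\ge9$ and $x:=t^4/(102^2n)$. Then $\sqrt{n/\lambda}=t/3$ and $17\sqrt{x\lambda}=t/2$. If $x\ge1$, then \eqref{Wbounds} and Lemma \ref{lem W} yield
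\[
P_n(t)\le3\lambda^{-x}\le(en/t^2)^{-x}.
\]
If $x<1$, then $\frac{t^4}n\log\frac{en}{t^2}\le102^2\log(en)$. In this case Theorem \ref{thm moments} suffices, since it gives $P_n(t)\le3/n\le(en)^{-c}$ for $n\ge4$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm tails}(iii)]
Fix $\eta\in(0,1)$ and put
\[
k:=\frac{t^4}{4n},\qquad\lambda:=\frac{2n}{t^2},\qquad\nu:=\eta^2\lambda.
\]
All three tend to infinity, and $k\lambda=n/\lambda=t^2/2$. Below, $n$ is large and the terms $o(1)$ do not depend on the tuple. With $D:=D^{\nu,\lambda}$, we have
\begin{align}\label{three}
U-W^\nu(\eps)=Y^\lambda(\eps)+Y^\lambda(\eps)^*+D(\eps)+D(\eps)^*.
\end{align}
Lemma \ref{lem W} with $x=2k$ gives
\begin{align}\label{remainder}
d_{17\eta t}(W^\nu(\eps))\le3\nu^{-2k}=\lambda^{-(2+o(1))k}.
\end{align}

Introduce the positive operators $\alpha:=4\lambda\,\col(Y^\lambda)$ and $\beta:=4\lambda^{-1}\col(Y^{1/\lambda})$. By Lemma \ref{lem decomposition}(ii),
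\[
\col(D)\le(1+\eta)\col(Y^{1/\lambda})+(1+\eta^{-1})\col(Y^{1/\nu})\le\sigma^2(\beta+\eta),\qquad\sigma^2:=\frac{(1+\eta)\lambda}4.
\]
So the tuple $\widetilde D_i:=D_i(\beta+\eta)^{-1/2}$ has column norm at most $\sigma$. By \eqref{Dbounds}, we also have $\|\widetilde D\|_r^2\le(\eta\nu)^{-1}\le q\sigma^2$ with $q:=4\eta^{-3}\lambda^{-2}\to0$. Applying Lemma \ref{lem unbalanced} to $Z:=\widetilde D(\eps)$, we get
\begin{align}\label{mainterm}
d_{\sigma\sqrt k}(Z)\le\frac43(16q)^{k/\kappa-1}=\lambda^{-(2+o(1))k}.
\end{align}

We now use the inequality $\pm(F^*G+G^*F)\le\theta F^*F+\theta^{-1}G^*G$ for $\theta>0$. Together with \eqref{cs} and $D(\eps)=Z(\beta+\eta)^{1/2}$, it gives
\begin{align*}
\pm\big(Y^\lambda(\eps)+Y^\lambda(\eps)^*\big)&\le\frac t4+\frac4t\cdot\frac{n}{4\lambda}\alpha=\frac t4+\frac t2\alpha,\\
\pm\big(D(\eps)+D(\eps)^*\big)&\le\frac2tZZ^*+\frac t2(\beta+\eta).
\end{align*}
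By \eqref{three} and Lemma \ref{lem decomposition}(iii), it follows that
\[
\pm\big(U-W^\nu(\eps)\big)\le t\Big(\frac34+\frac\eta2+\frac1\lambda\Big)+\frac2tZZ^*.
\]
We have $2\sigma^2k/t=(1+\eta)t/4$, and eventually $1/\lambda\le\eta/4$. Hence \eqref{order} implies $d_{(1+\eta)t}(U-W^\nu(\eps))\le2d_{\sigma\sqrt k}(Z)$. Combining this with \eqref{remainder} and \eqref{mainterm}, we arrive at
\[
d_{(1+18\eta)t}(U)\le\lambda^{-(2+o(1))k}=\exp\Big(-(1+o(1))\frac{t^4}{2n}\log\frac n{t^2}\Big).
\]
Replace $t$ by $t/(1+19\eta)$, and then let $\eta\to0$.
\end{proof}

\subsection{Examples: Lower bounds in Theorems \ref{thm moments} and \ref{thm tails}}
In this subsection $X_i=\eps_iA_i$ with deterministic Hermitian matrices $A_i$. One example settles the polynomial range.

\begin{exa}\label{star}
Let $1\le m\le n$ and let $e_{ij}$, $0\le i,j\le m$, be the matrix units. Put $A_i:=e_{0i}+e_{i0}$ for $i\le m$ and $A_i:=0$ for $i>m$. Then $V_n^2=\diag(m,1,\dots,1)$ and $U_n=m^{-1/4}S_n$. The only non-zero eigenvalues of $U_n$ are $\pm m^{1/4}$, and both are simple.

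The choice $m=n$ completes the proof of Theorem \ref{thm moments}. The choice $m=\lceil t^4\rceil$ gives $P_n(t)\ge2/(m+1)\ge2/(t^4+2)$, which completes the proof of Theorem \ref{thm tails}(i).
\end{exa}

For larger $t$ we need a converse to Lemma \ref{lem OH}. It follows from the Perron--Frobenius argument for positive maps; compare to \cite{EH}.

\begin{lem}\label{lem realize}
Let $H_1,\dots,H_n$ be Hermitian $N\times N$ matrices. Suppose that $\Phi(y):=\sum_iH_iyH_i$ has norm at most $\rho>0$ on the Hilbert--Schmidt space. Then there are Hermitian $N\times N$ matrices $A_i$ such that $\|U_n\|_\op\ge\rho^{-1/2}\|H(\eps)\|_\op$ for every choice of signs.
\end{lem}
\begin{proof}
The space $\mathbb C^N$ is an orthogonal sum of minimal common invariant subspaces of the $H_i$, and we may treat these separately. So assume that the $H_i$ act irreducibly. If they all vanish, take $A_i=0$.

Otherwise, regard $\Phi$ as a self-adjoint operator on the real Hilbert space of Hermitian matrices. Its largest eigenvalue $\rho_0$ lies in $(0,\rho]$, because $\langle\Phi(1),1\rangle>0$. Since $\langle\Phi(y),y\rangle\le\langle\Phi(|y|),|y|\rangle$, there is an eigenvector $V\ge0$ for $\rho_0$.

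If $V\xi=0$, then $\sum_i\|V^{1/2}H_i\xi\|^2=0$. The kernel of $V$ is therefore invariant, and so it is trivial. The matrices $A_i:=\rho_0^{-1/2}V^{1/2}H_iV^{1/2}$ satisfy $\sum_iA_i^2=V^2$. Hence $U_n=\rho_0^{-1/2}H(\eps)$.
\end{proof}

\begin{prop}\label{prop boson}
For integers $1\le k\le n$ there are Hermitian matrices $A_1,\dots,A_n$ of dimension $N_{n,k}:=\binom{n+k}k\le(2en/k)^k$ and a number $t_{n,k}$ such that $\|U_n\|_\op\ge t_{n,k}$ for every choice of signs. We have $t_{n,k}^4\ge nk/25$. If $k\to\infty$ and $k/n\to0$, then $t_{n,k}^4\ge(4-o(1))nk$.
\end{prop}
\begin{proof}
Let $G_1,\dots,G_n$ be the annihilation operators on the symmetric Fock space over $\mathbb C^n$, restricted to the states with at most $k$ particles. This subspace has dimension $N_{n,k}$. The canonical commutation relations give $\|G\|_c^2\le k$ and $\|G\|_r^2\le n+k$. Put $H_i:=G_i+G_i^*$.

By the Cauchy--Schwarz inequality, a map $y\mapsto\sum_iF_iyF_i'$ has norm at most $\|F\|_c\|F'\|_c$ on the Hilbert--Schmidt space. Hence $y\mapsto\sum_iG_iyG_i$ has norm at most $k$, and so does its adjoint $y\mapsto\sum_iG_i^*yG_i^*$. The two mixed terms of $\Phi$ have norm at most $\sqrt{k(n+k)}$ each. Thus Lemma \ref{lem realize} applies with
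\[
\rho:=2\sqrt{k(n+k)}+2k\le5\sqrt{nk}.
\]

Given the signs, let $u:=\eps/\sqrt n\in\mathbb C^n$. On the span of the vectors $u^{\otimes j}$, $0\le j\le k$, the operator $H(\eps)/\sqrt n$ acts as the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. Let $h_k$ be the norm of this matrix and put $t_{n,k}:=h_k\sqrt{n/\rho}$.

Clearly $h_k\ge\sqrt k$, which gives the first estimate. Testing with the indicator vector of the last $l+1$ coordinates shows that $h_k\ge\frac{2l}{l+1}\sqrt{k-l}$. So $h_k\ge(2-o(1))\sqrt k$ as $k\to\infty$. Since $\rho=(2+o(1))\sqrt{nk}$ for $k/n\to0$, the second estimate follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm tails}(ii) and (iii)]
Proposition \ref{prop boson} shows that
\begin{align}\label{lower}
-\log P_n(t)\le\log N_{n,k}\le k\log\frac{2en}k\qquad\text{whenever }t\le t_{n,k}.
\end{align}
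For (ii), take $k:=\lceil25t^4/n\rceil\le26t^4/n$. If $k\le n$, then \eqref{lower} applies, and its right-hand side is at most $52\frac{t^4}n\log\frac{en}{t^2}$. If $k>n$, then $n<25t^4/n$. In this case the bound $P_n(t)\ge2^{-n}$, given by the scalar variables $X_i=\eps_i$, suffices.

For (iii), fix $\eta>0$ and take $k:=\lceil(1+\eta)t^4/(4n)\rceil$. Then $t\le t_{n,k}$ for large $n$, and the right-hand side of \eqref{lower} equals $(1+\eta+o(1))\frac{t^4}{2n}\log\frac n{t^2}$. Let $\eta\to0$.
\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item The polynomial tail persists for bounded i.i.d.\ summands. Fix $m$, and let each $X_i$ be uniformly distributed on the matrices $\pm A_1,\dots,\pm A_m$ of Example \ref{star}. By the law of large numbers and the central limit theorem, $U_n$ converges in law to $m^{-1/4}\sum_jg_jA_j$, where $g\in\mathbb R^m$ is standard Gaussian. The non-zero eigenvalues of the limit are $\pm m^{-1/4}|g|$, and $|g|/\sqrt m\to1$ in probability as $m\to\infty$.
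\item At the two ends of the range in Theorem \ref{thm tails}(ii), where $t$ is comparable to $n^{1/4}$ or to $n^{1/2}$, we have determined $\log P_n(t)$ only up to absolute constants.
\end{enumerate}
\end{rem}

\subsection{Proof of Corollary \ref{cor norm}}
Here $\A$ is the algebra of bounded random $N\times N$ matrices, and the random matrices $U_n$ and $U$ have the same law. Every $Z\in\M$ satisfies
\[
\E\|Z\|_\op\le N^{1/4}\|Z\|_4,\qquad\PP(\|Z\|_\op>s)\le Nd_s(Z).
\]
Examples in smaller dimensions can be padded with zeros.

\begin{proof}
For (i), apply Lemma \ref{lem corner} with $K=N^{1/4}$ to the three terms in
\[
\|U\|_\op\le\|p^\perp Up\|_\op+\|pUp\|_\op+\|p^\perp Up^\perp\|_\op.
\]
Their expectations are at most $N^{1/4}(1+2N^{-1/2})^{1/4}$, $3^{1/4}N^{1/8}$, and $CN^{1/8}\sqrt{\log(2N)}$, respectively. The lower bound is Example \ref{star} with $m=N-1$.

For the remaining parts, put $\ell:=\log N$, $k_*:=\ell/\log(en/\ell)$, and $g(k):=k\log(en/k)$. The function $g$ increases on $(0,n]$. For $4\le n\le N\le e^n$, we have $1/2\le k_*\le n$ and $\ell\le g(k_*)\le2\ell$. Moreover,
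\begin{align}\label{g}
g(Kk)\ge\frac{K}{1+\log K}\,g(k)\qquad\text{for }K\ge1,\ Kk\le n.
\end{align}
The bound $\|U_n\|_\op\le\sqrt n$ implies
\begin{align}\label{union}
M_n(N)\le t+\sqrt n\,NP_n(t),\qquad t>0.
\end{align}

For (ii), take $t^4=Knk_*$ with a large absolute constant $K$. If $t>\sqrt n$, then $P_n(t)=0$. Otherwise, Theorem \ref{thm tails}(ii) and \eqref{g} give $-\log P_n(t)\ge\frac c2g(Kk_*)\ge2\ell$. In both cases $M_n(N)\le t+1\le2t$.

For the lower bound, suppose first that $k_*<20$. Then Example \ref{star} with $m=n-1$ suffices. Otherwise let $k:=\lfloor k_*/20\rfloor$. By \eqref{g}, we have $\log N_{n,k}\le2g(k)\le\ell$. Proposition \ref{prop boson} then gives $M_n(N)^4\ge nk/25\ge cnk_*$.

In the setting of (iii), we have $k_*\to\infty$, $k_*/n\to0$, and $g(\gamma k_*)=(\gamma+o(1))\ell$ for fixed $\gamma>0$. For $\gamma>1$ and $t^4=4\gamma nk_*$, Theorem \ref{thm tails}(iii) gives $P_n(t)=N^{-\gamma+o(1)}$. Hence \eqref{union} yields $M_n(N)\le t+o(1)$. For $\gamma<1$ and $k=\lfloor\gamma k_*\rfloor$, we eventually have $N_{n,k}\le N$. Hence $M_n(N)^4\ge(4\gamma-o(1))nk_*$. Let $\gamma\to1$ in both bounds.
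\end{proof}

\section{Free self-normalized sums: Proof of Theorem \ref{thm free}}\label{sec free}
As in Voiculescu's norm estimate \cite[Lemma 3.2]{Voi}, freeness enters through the orthogonality of words that begin with different letters. We combine it with a weighted Cauchy--Schwarz inequality for each summand, in the spirit of Lehner \cite{Leh}. The weights are chosen so that the scale parameter $u$ below cancels in the sum.

\begin{lem}\label{lem one}
Let $\mu$ be a compactly supported symmetric probability measure on $\mathbb R$, let $u>0$, and put $p:=\int\frac{x^2}{x^2+2u}\mu(dx)$. For square integrable functions $f,g$ with values in a Hilbert space, we have
\begin{multline*}
\int\Big(\big(x^2+u(1-p)\big)\|f\|^2-2x\operatorname{Re}\langle f,g\rangle+(2+2p)\|g\|^2\Big)d\mu\\
\ge u\Big\|\int f\,d\mu\Big\|^2+2\Big\|\int g\,d\mu\Big\|^2.
\end{multline*}
\end{lem}
\begin{proof}
Put $a:=u(1-p)$, $b:=2+2p$, and $\vartheta:=(1-p^2)/(1+2p)\in(0,1]$. The integrand is $\langle K(x)h,h\rangle$ for $h=(f,g)$ and the positive definite matrix
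\[
K(x):=\begin{pmatrix}x^2+a&-x\\-x&b\end{pmatrix},\qquad\det K(x)=(b-1)x^2+ab=(b-1)(x^2+2u\vartheta).
\]
Let $p':=\int\frac{x^2}{x^2+2u\vartheta}\mu(dx)$. In terms of $y=x^2/(x^2+2u)$, this integrand is the concave function $y/(y+\vartheta(1-y))\ge y$. By Jensen's inequality,
\[
p\le p'\le\frac p{p+\vartheta(1-p)}=\frac{p(1+2p)}{1+p^2+p^3}\le p(b-1).
\]
The off-diagonal entries of $K(x)^{-1}$ are odd in $x$, and $\mu$ is symmetric. Therefore
\[
\int K^{-1}d\mu=\diag\Big(\frac{1-p'}a,\ \frac1b\Big(1+\frac{p'}{b-1}\Big)\Big)\le\Lambda^{-1},\qquad\Lambda:=\diag(u,2).
\]
Put $\bar h:=\int h\,d\mu$. Integrating the inequality
\[
\langle Kh,h\rangle\ge2\operatorname{Re}\langle h,\Lambda\bar h\rangle-\langle K^{-1}\Lambda\bar h,\Lambda\bar h\rangle
\]
gives $\int\langle Kh,h\rangle d\mu\ge\langle\Lambda\bar h,\bar h\rangle$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm free}]
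Assume first that the $X_i$ are bounded and that their distributions satisfy $\sum_i\mu_{X_i}(\mathbb R\setminus\{0\})>1$. By continuity, there is $u>0$ such that the numbers $p_i:=\varphi(X_i^2(X_i^2+2u)^{-1})$ sum to $1$.

Let $\HH$ be the $\LL^2$-space of the von Neumann algebra generated by the $X_i$. Let $\mathcal K_i\subset\HH$ be the closed span of $1$ and of the alternating products of centered functions of the $X_j$ whose first index is not $i$. Denote by $\Pi_i$ the projection onto $\mathcal K_i$. By freeness, the projections $1-\Pi_i$ are mutually orthogonal, so $\sum_i\Pi_i\ge n-1$.

Moreover, $f\otimes\zeta\mapsto f(X_i)\zeta$ identifies $L^2(\mu_{X_i})\otimes\mathcal K_i$ with $\HH$; see \cite[Section 1.5]{VDN}. Under this identification, $X_i$ becomes multiplication by $x$ and $\Pi_i$ becomes integration. For $\xi,\zeta\in\HH$, Lemma \ref{lem one} therefore reads
\[
\|X_i\xi\|^2+u(1-p_i)\|\xi\|^2-2\operatorname{Re}\langle X_i\xi,\zeta\rangle+(2+2p_i)\|\zeta\|^2\ge u\|\Pi_i\xi\|^2+2\|\Pi_i\zeta\|^2.
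\]
Summing over $i$ and cancelling $(n-1)(u\|\xi\|^2+2\|\zeta\|^2)$, we obtain
\[
\|V_n\xi\|^2-2\operatorname{Re}\langle S_n\xi,\zeta\rangle+4\|\zeta\|^2\ge0.
\]
The choice $\zeta=S_n\xi/4$ gives $S_n^2\le4V_n^2$.

For arbitrary bounded $X_i$, enlarge the algebra by a free product and adjoin two further free summands that are uniformly distributed on $\{-\delta,\delta\}$. The case above applies to the enlarged family, and we let $\delta\to0$.

For unbounded $X_i$, the truncations $X_iE_{X_i}([-m,m])$ are free and symmetric, and they converge to $X_i$ in measure. So $S_n^2\le4V_n^2$ holds in general. Taking square roots gives $\pm S_n\le|S_n|\le2V_n$, and hence $\|U_n\|\le2$.
\end{proof}

\end{document}
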